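\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}[Lemma]{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\restate}[2]{\medskip\noindent\textbf{Theorem \ref{#1}.} \emph{#2}\medskip}

\begin{document}
\title{Linear-Size Circuits Extract Randomness from Affine Sources of Polynomial Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse random matrix is a fast extractor for a source that is fixed in advance, but no matrix works for all sources that lie in an unknown subspace. We show that a little nonlinearity removes this obstacle at linear cost. For all constants $0<\alpha<1$ and $c\geq1$, there are Boolean circuits of size $O(n)$ and depth $O(\log n)$ that extract $c\log n$ bits, with error $n^{-c}$ and without a seed, from every affine source of dimension at least $n^{\alpha}$ in $\{0,1\}^n$. For dimension a large constant times $\log n$, the size is $O(n\log n)$. Consequently, being an affine disperser for sublinear dimension, the property behind the $3.1n$ circuit lower bound, does not force superlinear size. We then extract long outputs from sources of linear entropy. For every constant $\gamma>0$, one circuit of size $O(n)$ extracts $k-\gamma n$ bits from every injective linear image of independent bits with Shannon entropy at least $k$. A similar statement holds for hidden Markov sources with bounded two-sided bias. The constructions are probabilistic, and their error is polynomially small.
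\end{abstract}

\begin{IEEEkeywords}
Randomness Extraction, Affine Extractors, Linear-Size Circuits, Sparse Random Matrices.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{lgorithms} and cryptographic protocols ask for fair independent bits, while physical devices supply biased and correlated ones. A deterministic extractor is a single function that converts every source in a given class into almost fair bits. The quality of an output $Y\in\{0,1\}^m$ is its statistical distance from uniform,
$$\rho(Y)=\frac12\sum_{y}\big|\Pr[Y=y]-2^{-m}\big|.$$
In this paper we ask how cheap such a function can be. We measure cost by circuit size, the number of two-input Boolean gates. Logarithms are to base two, and $H_{\min}$ denotes min-entropy.

The subject began with von Neumann's procedure for a biased coin \cite{vN}, which uses a constant amount of work per input bit. For general sources a random seed is necessary. With a long seed, linear size is again enough, by the hash functions of Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS}. Sparse seeded extractors were studied by Bogdanov and Guo \cite{BG}, and nearly linear time extractors with short seeds by Doron and Ribeiro \cite{DR}.

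Zhou and Bruck \cite{ZB} looked for extractors that are seedless, fast and efficient in their use of entropy. They analyzed random matrices of density $\omega(\log n/n)$ on independent sources, hidden Markov sources, bit-fixing sources, and the images of these under an unknown injective linear map, which they called linear-subspace sources. Their guarantee holds for each source separately, with high probability over the matrix. It cannot hold for all linear-subspace sources at once, because a linear function is constant on a hyperplane. This leaves the question of whether some other equally cheap function handles the whole class.

The simplest linear-subspace sources are the affine sources, which are uniform on an affine subspace of $\F^n$. Polynomial-time affine extractors are known for linear dimension with exponentially small error \cite{Bou,Li11}, for logarithmic dimension with constant error \cite{Li23}, and for dimension $n^{4/5+\alpha}$ with negligible error \cite{DG}. They also serve as hard functions. A Boolean function that is nonconstant on every affine subspace of dimension $k$ is called an affine disperser for dimension $k$. The successive lower bounds $3n-o(n)$ \cite{DK}, $(3+\frac1{86})n-o(n)$ \cite{FGHK} and $3.1n-o(n)$ \cite{LY} for general circuits use only this property, with $k=o(n)$. To our knowledge, it was not known whether any such function has circuits of linear size.

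Our main result is that affine extractors for dimension $n^\alpha$ have circuits of size $O(n)$ and depth $O(\log n)$, for every constant $0<\alpha<1$. They have logarithmic output length and polynomially small error, and they are directional in the sense of \cite{GPT,LZ}. So the circuit complexity of affine dispersers is $\Theta(n)$ throughout the range $n^\alpha\leq k=o(n)$. We use this result to answer the question above for sources of linear entropy. Given a lower bound on the entropy, one circuit of linear size extracts all but $\gamma n$ of that many bits from all the source models of \cite{ZB} simultaneously, for any constant $\gamma>0$ and any fixed bound on the bias of the hidden Markov sources. As in \cite{ZB}, the circuit is drawn at random once and is deterministic afterwards. We do not give an explicit construction.

Section \ref{sec:counters} explains the idea and proves the basic lemma. Section \ref{sec:main} defines the source models and states the results. The proofs for affine, invariant and linear-subspace sources occupy Sections \ref{sec:affine}, \ref{sec:invariant} and \ref{sec:subspace}, and Section \ref{sec:conclusion} concludes.

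\section{Linear Transformations and Counters}
\label{sec:counters}

Consider first how to obtain one bit that is not constant on an unknown affine subspace $P$. We compute $B$ linear forms $\ell_1,\ldots,\ell_B$ of the input $x$, and let $\nu(x)$ be the number of them that equal one. If the forms behave independently on $P$, then $\nu$ fluctuates on the scale $\sqrt B$. Its mean is unknown, since many forms may be constant on $P$, so we read $\nu$ modulo $\sqrt B$. For $B$ a large power of four, we call
$$Y(x)=\big\lfloor 64\,\nu(x)/\sqrt B\big\rfloor \bmod 64$$
a \emph{counter}. It consists of six binary digits of $\nu(x)$, so it costs $O(B)$ gates and depth $O(\log B)$ once the forms are known \cite{Weg}.

Write $\chi_i=(-1)^{\ell_i}$ and $\ii=\sqrt{-1}$. Since $\sum_i\chi_i=B-2\nu$ and $2\pi/64<0.1$, the event $Y(x)=y$ implies
\begin{equation}\label{eq:value}
\Big|\exp\Big(\frac{\pi\ii}{\sqrt B}\sum_i\chi_i(x)\Big)-\exp\Big(-\frac{2\pi\ii y}{64}\Big)\Big|\leq0.1.
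\end{equation}
Dividing the phase at $x$ by the phase at $x+a$, we see that $Y(x)=Y(x+a)$ implies
\begin{equation}\label{eq:collision}
\Big|\exp\Big(\frac{2\pi\ii}{\sqrt B}\sum_{i:\,\ell_i(a)=1}\chi_i(x)\Big)-1\Big|\leq0.1.
\end{equation}

The difficulty is that $P$ is chosen after the circuit. If there are only $O(n)$ forms, a constant fraction of them can be made to satisfy arbitrary linear relations on $P$, and these forms might cancel the fluctuation of the others. We show that such a cancellation would make many of the forms easy to describe, which is unlikely for random forms.

A \emph{character} of $P$ is a function $(-1)^\varphi$ with $\varphi:P\to\F$ affine. Fix $\xi>0$. For $g:P\to[-1,1]$, let $\Spec(g)$ be the set of characters $\chi$ with $|\E_P[g\chi]|\geq\xi$. By Parseval's identity,
\begin{equation}\label{eq:spec}
|\Spec(g)|\leq 2/\xi^2,
\end{equation}
whatever the dimension of $P$.

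\begin{Lemma}\label{lem:counter}
Let $B$ be a sufficiently large power of four, let $\theta\in\{\pi/\sqrt B,2\pi/\sqrt B\}$, and let $z$ be a complex number with $|z|=1$. Let $E\subseteq P$ have density at least $\xi B^3$. Let $\chi_i$, $i\in J$, be characters of $P$, and let $J'\subseteq J$ have at least $B/4$ elements. Suppose that
$$\Big|\exp\Big(\ii\theta\sum_{i\in J}\chi_i(x)\Big)-z\Big|\leq0.1$$
for at least $99\%$ of the points $x\in E$. Then there are $G,I\subseteq J'$ with $|I|\geq2^{-15}B$ such that one of the following holds.
\begin{enumerate}
\item[(a)] $I\cap G=\emptyset$, and each $\chi_i$ with $i\in I$ is the product of a member of $\Spec(1_E)$ and at most three $\chi_j$ with $j\in G$.
\item[(b)] $I\subseteq G$, and each $\chi_i$ with $i\in I$ lies in $\Spec(g1_E)$, where
$$g=\mathrm{Im}\Big(z\exp\Big(-\ii\theta\sum_{j\in J\setminus G}\chi_j\Big)\Big).$$
\end{enumerate}
\end{Lemma}

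\begin{proof}
Add elements of $J'$ to $G$ one at a time, keeping the property that no product of the $\chi_j$ over one to four distinct indices of $G$ lies in $\Spec(1_E)$. Stop when $|G|=B/64$. If the process is blocked earlier, then (a) holds with $I=J'\setminus G$.

Otherwise each of these products has mean at most $B^{-3}$ in absolute value on $E$. From now on, expectations and norms are over $E$. Put $T=\theta\sum_{j\in G}\chi_j$ and $\sigma=\theta\sqrt{|G|}\in\{\pi/8,\pi/4\}$. Expanding the powers gives
$$\E T^2=\sigma^2+O(1/B),\qquad \E T^4\leq3\sigma^4+O(1/B).$$
Since $t\sin t\geq t^2-t^4/6$ for all real $t$,
$$\E[T\sin T]\geq\sigma^2-\sigma^4/2-O(1/B)\geq0.36\,\sigma.$$
By the hypothesis, $|g-\sin T|\leq0.1$ on $99\%$ of $E$, so $\|g-\sin T\|_2^2\leq0.05$. The Cauchy--Schwarz inequality gives
$$\E[Tg]\geq0.36\,\sigma-0.23\,\sigma\geq\sigma/8.$$
With $b_j=\E[g\chi_j]$, this says that $\sum_{j\in G}b_j\geq\sqrt{|G|}/8$.

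The Gram matrix of the $\chi_j$, $j\in G$, has norm at most $2$, and $|g|\leq1$. Hence $\sum_{j\in G}b_j^2\leq2$. Let $I$ be the set of $j\in G$ with $b_j\geq1/(16\sqrt{|G|})$. Then
$$\sqrt{|G|}/16\leq\sum_{j\in I}b_j\leq\sqrt{2|I|},$$
so $|I|\geq|G|/512=2^{-15}B$. For $j\in I$ we have $b_j\geq B^{-3}$, which puts $\chi_j$ in $\Spec(g1_E)$.
\end{proof}

The closest earlier works also give non-explicit affine extractors of low complexity. Cohen and Tal \cite{CT}, following Razborov and Savick\'y, showed that depth-three circuits with parity gates compute optimal affine extractors. Li and Zhong \cite{LZ} extended this to directional extractors, with size $O((n/\epsilon)^2\log^3(n/\epsilon))$ for error $\epsilon$. Huang, Ivanov and Viola \cite{HIV} composed a linear transformation with a resilient function. We follow their template of a linear map and a simple nonlinear one. However, no nearly balanced Boolean function is resilient to a constant fraction of its inputs \cite{KKL}, and Lemma \ref{lem:counter} takes the place of resilience. Counting ones modulo an integer was used for bit-fixing sources by Kamp and Zuckerman \cite{KZ}.

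\section{Source Models and Main Results}
\label{sec:main}

We describe three classes of sources and state one theorem for each. Throughout, $n$ is sufficiently large in terms of the constants that are fixed.

\subsection{Affine Sources}

An affine source of dimension $k$ is uniform on a $k$-dimensional affine subspace of $\F^n$. The bit-fixing sources of \cite{ZB} are examples. A function $f:\F^n\to\F^m$ is a $(k,\epsilon)$ \emph{affine extractor} if $\rho(f(X))\leq\epsilon$ for every affine source $X$ of dimension at least $k$. We call it \emph{directional} if, for every such $X$ and every $a\neq0$, the pair $(f(X),f(X+a))$ is within distance $\epsilon$ of uniform on $\F^{2m}$.

\begin{Theorem}\label{thm:affine}
For every constant $c\geq1$ there is a constant $C$ such that the following holds for every integer $k$ with $C\log n\leq k\leq n$. There is a $(k,n^{-c})$ directional affine extractor with $\lceil c\log n\rceil$ output bits that has a circuit of depth $O(\log n)$ and size
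$$O\Big(\frac{n\log n}{\log(k/\log n)}\Big).$$
A randomized polynomial-time algorithm produces such a circuit with probability $1-o(1)$.
\end{Theorem}

The size is $O(n)$ when $k\geq n^\alpha$ for a constant $\alpha>0$, and it is never more than $O(n\log n)$. Any one output bit is an affine disperser. Combining this with the lower bound of \cite{DK} gives the following.

\begin{Corollary}
Fix $\alpha>0$ and let $n^\alpha\leq k=o(n)$. The smallest circuit that computes an affine disperser for dimension $k$ has size $\Theta(n)$.
\end{Corollary}

Limits of the gate elimination method were established in \cite{GHKK}. The corollary limits every method. In this range of $k$, no argument can prove a superlinear lower bound, even for logarithmic depth, if it uses only that the function is an affine disperser, or a directional affine extractor with error $n^{-c}$.

\subsection{Invariant Sources}

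A source $X$ is \emph{invariant} under a subspace $V$ if $X+v$ has the same distribution as $X$ for all $v\in V$. Equivalently, $X$ is an arbitrary source plus independent noise that is uniform on $V$. The extractor does not know $V$, and most of the entropy of $X$ may lie outside $V$.

\begin{Theorem}\label{thm:invariant}
Fix $\alpha,\gamma\in(0,1)$ and let $\gamma n\leq k\leq n$. There is a circuit $F$ of size $O(n)$ with $\lfloor k-\gamma n\rfloor$ outputs such that $\rho(F(X))\leq n^{-\Omega(1)}$ for every source $X$ with $H_{\min}(X)\geq k$ that is invariant under a subspace of dimension at least $\alpha n$.
\end{Theorem}

In particular, linear size suffices to extract almost all the entropy of affine sources of linear dimension.

\subsection{Linear-Subspace Sources}

As in \cite{ZB}, a linear-subspace source is $X=ZA$, where $A$ is an unknown $n'\times n$ matrix of rank $n'$ and $Z=z_1\ldots z_{n'}$ is of one of two types. In an \emph{independent source}, the bits are independent and have arbitrary unknown probabilities. In a \emph{hidden Markov source with bias $e$}, each $z_i$ is a function of the state $\theta_i$ of a Markov chain, and
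$$\Pr[z_i=1\mid\theta_{i-1},\theta_{i+1}]\in\Big[\frac{1-e}2,\frac{1+e}2\Big]$$
for $1<i<n'$. The chain need not be homogeneous, and its number of states is unrestricted.

\begin{Theorem}\label{thm:subspace}
Fix $\gamma,e\in(0,1)$ and let $\gamma n\leq k\leq n$. There is a circuit $F$ of size $O(n)$ with $\lfloor k-\gamma n\rfloor$ outputs such that the following hold for every linear-subspace source $X=ZA$.
\begin{enumerate}
\item[(a)] If $Z$ is an independent source with Shannon entropy at least $k$, then $\rho(F(X))\leq n^{-\Omega(1)}$.
\item[(b)] If $Z$ is a hidden Markov source with bias $e$, and its outcomes of probability greater than $2^{-k}$ have total probability $\eta$, then $\rho(F(X))\leq\eta+n^{-\Omega(1)}$.
\end{enumerate}
\end{Theorem}

Part (a) is optimal up to $\gamma n+o(n)$ bits, since a function cannot increase Shannon entropy. The guarantee of \cite{ZB} is in terms of the min-entropy, which can be much smaller. In part (b) we have $\eta=0$ whenever $k\leq(n'-2)\log\frac2{1+e}$, which improves on the rate $\log\frac2{1+\sqrt e}$ of \cite{ZB}. For a fixed stationary ergodic source and $n'=\Theta(n)$, the Shannon--McMillan theorem shows that every rate below the entropy rate is reached.

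\subsection{Comments}

The order of quantifiers is the main difference from the random matrices of \cite{ZB}. Here the source may depend on the circuit, so the wiring can be public. The price is a very large constant in the size, which we have not tried to reduce. The results are asymptotic and are not proposed as hardware designs.

\section{Affine Sources}
\label{sec:affine}

We use the codes of Spielman \cite{Spi}. There are absolute constants $\beta\in(0,\frac12)$ and $b_0$ such that for every $n$ there is a linear map $\cC:\F^n\to\F^{n_0}$, with $n_0\leq b_0n$, under which every nonzero vector has an image of weight at least $\beta n_0$. It has an XOR circuit of size $O(n)$ and depth $O(\log n)$, which can be built in polynomial time.

The extractor encodes $x$ and multiplies the codeword by a sparse random matrix. Counters applied to most of the resulting forms give a short string $S(x)$, which has some entropy but need not be uniform. This string selects a linear combination of the remaining forms as the output.

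\subsection{The Construction}

Put $\kappa=2^{-18}$. Let $N$ be the least power of eight that is at least $8(3+b_0)n/\kappa$, and set
$$R=N^{1/3},\qquad m=\lceil c\log n\rceil,\qquad \epsilon=2^{-3m-1}.$$
For $0<p<\frac12$, let $L(p)$ be the least integer $L\geq600\log(1/p)$ such that $N/L$ is a power of four. Define, in this order,
\begin{gather*}
L_0=L(\epsilon),\qquad \tau=\frac{\epsilon\,2^{-12L_0}}{8R},\\
L_1=L_2=L_3=L(\tau),\qquad Q=2^{6(L_0+3L_1)},\\
\delta=\tau/Q^2,\qquad \xi=\delta\epsilon/N^3,\qquad h=\Big\lceil\frac{80}\kappa\log\frac1\xi\Big\rceil.
\end{gather*}
The numbers $L_0$, $L_1$ and $h$ are $\Theta(\log n)$, with constants that depend only on $c$. Choose $C$ so large that $k\geq C\log n$ implies $k/(2h)\geq\sqrt{k/\log n}\geq2$. Let
$$t=\Big\lceil\frac{2h}{\log(k/\log n)}\Big\rceil,$$
and let $d$ be the least odd integer that is at least $50t/\beta$. Since $t\leq2h$, we have
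\begin{equation}\label{eq:t}
(t/k)^t\leq(k/\log n)^{-t/2}\leq2^{-h}.
\end{equation}

\emph{The forms.} A random form is the sum of $d$ coordinates of $\cC(x)$, drawn uniformly and independently. We draw $5N$ independent random forms and divide them into five banks of $N$ forms, numbered $0$ to $4$.

\emph{The counters.} For $0\leq q\leq3$, divide bank $q$ into $L_q$ groups of $N/L_q$ forms and apply a counter to each group. Call the result $S_q(x)\in\{0,1\}^{6L_q}$. The string $S=(S_0,S_1,S_2,S_3)$ has $Q$ possible values.

\emph{The output.} We need a map $u:\{0,1\}^{6L_1}\to\F^R$ and vectors $\omega_1,\ldots,\omega_R\in\F^m$ with three properties.
\begin{enumerate}
\item[(U1)] The values of $u$ at any $R$ distinct points have rank at least $0.99R$.
\item[(U2)] If $s\neq s'$, then at least $R/5$ indices $j$ have $u(s)_j=1$ and $u(s')_j=0$.
\item[(U3)] If $y\neq0$, then at least $2R/5$ indices $j$ have $y\cdot\omega_j=1$.
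\end{enumerate}
Regard $s$ as an element of the field of order $2^{6L_1}$. Let $u(s)$ be the image of the bits of $(1,s,\ldots,s^{R-1})$ under a uniformly random binary matrix. By the Vandermonde determinant, the values of $u$ at any $R$ distinct points are independent and uniform. A uniform $R\times R$ matrix has corank at least $j$ with probability at most $2^{R-j^2}$, and there are at most $2^{6L_1R}$ sets of points. So (U1) holds with probability $1-o(1)$. Choose the $\omega_j$ uniformly. Then (U2) and (U3) hold with probability $1-o(1)$, by Hoeffding's inequality and a union bound over polynomially many cases. We fix such $u$ and $\omega_j$ before drawing the forms.

Index bank $4$ by $i=(i_1,i_2,i_3)\in[R]^3$, pad $S_0$ with zeros, and let
$$w(s)=u(s_1)\otimes u(s_2)\otimes u(s_3)\in\F^N.$$
The extractor is
\begin{equation}\label{eq:f}
f(x)=\sum_{i\in[R]^3}u(S_0(x))_{i_1}\;w(S(x))_i\;\ell_i(x)\;\omega_{i_2}.
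\end{equation}
The role of $S_0$ is to tell $x$ from $x+a$, like the advice in non-malleable extractors \cite{CGL,LZ}.

\subsection{The Forms Have No Short Description}

Given a set $\Gamma\subseteq[n_0]$, call a form \emph{good} if at least $2t$ of its $d$ draws lie in $\Gamma$. Call $(P,a,\Gamma)$ \emph{admissible} if $P$ is an affine subspace of dimension $h$, $a\neq0$, $|\Gamma|\geq\beta n_0$, and a random form $\ell$ satisfies
\begin{equation}\label{eq:spread}
\Pr[\ell\text{ is good and }\ell|_P=\varphi]\leq2^{1-h}
\end{equation}
for every affine function $\varphi$ on $P$. Admissibility does not depend on the forms that were drawn.

There are too many subspaces of dimension $k$ for a union bound. The next lemma lets us work in dimension $h=O(\log n)$.

\begin{Lemma}\label{lem:witness}
Every subspace $V$ of dimension $k$ has a subspace $V'$ of dimension $h$ and a set $\Gamma$ such that $(P,a,\Gamma)$ is admissible for every coset $P$ of $V'$ in $\F^n$ and every $a\neq0$.
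\end{Lemma}

\begin{proof}
Start with $\Gamma=\emptyset$. While $|\Gamma|<\beta n_0$, no nonzero codeword vanishes outside $\Gamma$. So there are $k$ coordinates outside $\Gamma$ that are linearly independent as functions on $V$, and we add them to $\Gamma$. At the end, $\Gamma$ is a disjoint union of such $k$-sets.

Let $\phi(v)=\E_{j\in\Gamma}(-1)^{\cC(v)_j}$. For uniform $v\in V$, the signs within one $k$-set are independent and fair. Their sum has $2t$-th moment at most $(2t-1)!!\,k^t\leq(tk)^t$. By convexity and (\ref{eq:t}),
$$\E_{v\in V}\,\phi(v)^{2t}\leq(t/k)^t\leq2^{-h}.$$
Average over all subspaces $V'\subseteq V$ of dimension $h$. The zero vector contributes $2^{-h}$, so some $V'$ has $\E_{v\in V'}\phi(v)^{2t}\leq2^{1-h}$.

Now condition on which draws of a good form lie in $\Gamma$, and on the values of all draws except the first $2t$ that lie in $\Gamma$. These $2t$ draws are independent and uniform in $\Gamma$. By Fourier inversion, their sum equals a given linear function on $V'$ with probability at most $\E_{v\in V'}\phi(v)^{2t}$. Since $\ell|_P$ determines $\ell|_{V'}$, we obtain (\ref{eq:spread}).
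\end{proof}

A \emph{decoder} is a procedure, fixed before the forms are drawn, that receives $P$, $a$ and a string of $\lfloor20N\log(1/\xi)\rfloor$ bits. The first $5N$ bits name a set $I$ of indices. The decoder is then given the forms $\ell_i$ with $i\notin I$, and it guesses $\ell_i|_P$ for each $i\in I$. The string is a \emph{short description} for $(P,a,\Gamma)$ if $|I|\geq\kappa N$, all forms indexed by $I$ are good, and all guesses are correct.

\begin{Lemma}\label{lem:random}
Fix a decoder. With probability $1-o(1)$, every admissible $(P,a,\Gamma)$ satisfies the following.
\begin{enumerate}
\item[(i)] Each bank has at least $0.99N$ good forms.
\item[(ii)] At least $0.45N$ forms of bank $0$ have $\ell(a)=1$.
\item[(iii)] There is no short description.
\end{enumerate}
\end{Lemma}

\begin{proof}
The number of draws in $\Gamma$ has mean at least $50t$, so a form is good with probability at least $0.995$. Since $d$ is odd,
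$$\Pr[\ell(a)=1]\geq\tfrac12\big(1-(1-2\beta)^d\big)\geq0.49.$$
By Hoeffding's inequality, (i) or (ii) fails for a given pair $(a,\Gamma)$ with probability at most $6\exp(-N/20000)$. There are at most $2^{n+n_0}$ pairs, and $N\geq2^{21}(3+b_0)n$, so the union bound applies.

Fix a triple and a string, and condition on the forms outside $I$. The guesses are then fixed. By (\ref{eq:spread}) and independence, the string is a short description with probability at most $2^{(1-h)\kappa N}\leq2^{-\kappa hN/2}$. There are at most $2^{\kappa hN/4}$ strings. The number of triples is at most
$$2^{n(h+1)+n+n_0}\leq2^{(3+b_0)nh}\leq2^{\kappa hN/8}.$$
So (iii) fails with probability at most $2^{-\kappa hN/8}$.
\end{proof}

Our decoder is specified in the proofs of Lemmas \ref{lem:entropy} and \ref{lem:bias}. A constant number of bits tell it which case to follow, and strings are padded to the required length. From now on, assume that the conclusion of Lemma \ref{lem:random} holds for this decoder. Fix an admissible triple, and let $x$ be uniform on $P$.

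\subsection{The Counters Have Entropy}

Let $p(s_1,\ldots,s_q)$ be the probability that $S_j(x)=s_j$ for $1\leq j\leq q$. For $q=0$ it is $1$.

\begin{Lemma}\label{lem:entropy}
We have $\Pr[S_0(x)=S_0(x+a)]\leq\epsilon$. For $1\leq q\leq3$ and all $s_1,\ldots,s_q$,
$$p(s_1,\ldots,s_q)\leq\max\{\delta,\ \tau\,p(s_1,\ldots,s_{q-1})\}.$$
\end{Lemma}

\begin{proof}
We treat both claims together. For the first, use bank $0$, put $E_0=P$, and let $E_j$ be the set of points where each of the first $j$ counters agrees on $x$ and $x+a$. For the second, use bank $q$, let $E_0$ be the set where $S_1,\ldots,S_{q-1}$ take the given values, and let $E_j$ be its subset where the first $j$ counters agree with $s_q$. Let $L$ be the number of counters in the bank, and put $B=N/L$. If the claim fails, then
\begin{equation}\label{eq:fail}
\Pr[E_L]>\max\{\delta,\ 2^{-L/600}\Pr[E_0]\}.
\end{equation}

Let $J_j$ index the forms of the $j$th counter. For the first claim, keep only those with $\ell(a)=1$. Let $J_j'\subseteq J_j$ index the good ones. By (i) and (ii), $\sum_j|J_j'|\geq0.44N$, so at least $L/4$ counters have $|J_j'|\geq B/4$. Since $0.99^{L/8}\leq2^{-L/600}$, inequality (\ref{eq:fail}) shows that fewer than $L/8$ counters have $|E_j|<0.99|E_{j-1}|$.

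Thus at least $L/8$ counters have both $|J_j'|\geq B/4$ and $|E_j|\geq0.99|E_{j-1}|$. Each $E_{j-1}$ has density at least $\delta\geq\xi B^3$. By (\ref{eq:collision}) or (\ref{eq:value}), Lemma \ref{lem:counter} applies to each of these counters with $E=E_{j-1}$, and gives sets $G_j$ and $I_j$. The union $I$ of the $I_j$ indexes at least $2^{-15}BL/8=\kappa N$ good forms.

We write down $I$, the sets $J_j$ and $G_j$, the values $s_1,\ldots,s_q$ if any, and the alternative of Lemma \ref{lem:counter} that holds for each of these counters. For each $i\in I$ we also write a position in the relevant set $\Spec(\cdot)$ and, in alternative (a), at most three indices. By (\ref{eq:spec}) and $1/\xi\geq Q^2N^3$, this takes at most $20N\log(1/\xi)$ bits.

The decoder goes through the counters in order. When it reaches counter $j$, it knows the restrictions to $P$ of all forms in earlier counters. It also knows the sets $J_1,\ldots,J_{j-1}$, which for the first claim give the values of those forms at $a$. So it can compute $E_{j-1}$. In alternative (a), the forms indexed by $G_j$ are outside $I$. In alternative (b), the forms indexed by $J_j\setminus G_j$ are outside $I$, so it can compute $g$. In both cases it recovers $\ell_i|_P$ for $i\in I_j$. We have found a short description, contrary to (iii).
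\end{proof}

\begin{Lemma}\label{lem:rank}
If a set $\mathcal S$ of triples $(s_1,s_2,s_3)$ has probability at least $8R\tau$ under $p$, then the vectors $w(s)$, $s\in\mathcal S$, have rank at least $0.97N$.
\end{Lemma}

\begin{proof}
View $\mathcal S$ as the set of leaves of a tree of depth three. For $q=3,2,1$ in turn, delete each node at depth $q-1$ that has fewer than $R$ remaining children, together with its subtree. By Lemma \ref{lem:entropy}, one round removes probability at most $R\tau+Q\delta\leq2R\tau$. So the root survives, and each remaining inner node has at least $R$ children.

By (U1), each such node has at least $0.99R$ children whose values of $u$ are linearly independent. If vectors $u_j$ are linearly independent and $W_j$ are any subspaces, then the sum of the spaces $u_j\otimes W_j$ is direct. Applying this at each level gives rank at least $(0.99R)^3\geq0.97N$.
\end{proof}

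\subsection{The Output Is Unbiased}

\begin{Lemma}\label{lem:bias}
For all $y,y'\in\F^m$ with $y\neq0$,
$$\big|\E_{x\in P}(-1)^{y\cdot f(x)+y'\cdot f(x+a)}\big|\leq4\epsilon.$$
\end{Lemma}

\begin{proof}
Partition $P$ into at most $Q^2$ cells according to the value $(s,s')$ of $(S(x),S(x+a))$. By (\ref{eq:f}), on such a cell the exponent differs by a constant from the linear form $\lambda_{s,s'}=\sum_i\mu_i(s,s')\ell_i$, where
\begin{align*}
\mu_i(s,s')={}&u(s_0)_{i_1}\,w(s)_i\,(y\cdot\omega_{i_2})\\
&+u(s_0')_{i_1}\,w(s')_i\,(y'\cdot\omega_{i_2}).
\end{align*}
Call a cell \emph{biased} if $s_0\neq s_0'$, its density is at least $\delta$, and $(-1)^{\lambda_{s,s'}}$ has mean at least $\epsilon$ in absolute value on it. For a biased cell $E$, the character $(-1)^{\lambda_{s,s'}}$ of $P$ lies in $\Spec(1_E)$.

The cells with $s_0=s_0'$ have total probability at most $\epsilon$ by Lemma \ref{lem:entropy}, and so do the cells of density less than $\delta$. The other cells that are not biased contribute at most $\epsilon$ to the expectation. If the lemma fails, the biased cells therefore have total probability more than $\epsilon$. So for some fixed pair $s_0\neq s_0'$, the biased cells with this pair have probability more than $\epsilon2^{-12L_0}=8R\tau$. By Lemma \ref{lem:rank}, their vectors $w(s)$ have rank at least $0.97N$.

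Let $D$ be the set of indices $i$ in bank $4$ such that $\ell_i$ is good and
$$u(s_0)_{i_1}=1,\qquad u(s_0')_{i_1}=0,\qquad y\cdot\omega_{i_2}=1.$$
By (U2), (U3) and (i), we have $|D|\geq0.08N-0.01N=0.07N$. For $i\in D$ we have $\mu_i(s,s')=w(s)_i$. So the coefficient vectors of these cells, restricted to $D$, have rank at least $0.97N-0.93N$. Hence there are $r\geq0.04N$ biased cells and a set $I\subseteq D$ of size $r$ for which the $r\times r$ matrix of coefficients is invertible.

We write down $I$, $y$, $y'$, the names $(s,s')$ of these cells, and for each such cell $E$ the position of $(-1)^{\lambda_{s,s'}}$ in $\Spec(1_E)$. This takes at most $20N\log(1/\xi)$ bits. The decoder knows banks $0$ to $3$, so it can compute the cells and find each $\lambda_{s,s'}|_P$. It subtracts the terms with $i\notin I$ and solves the linear system for $\ell_i|_P$, $i\in I$. This is a short description, contrary to (iii).
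\end{proof}

\restate{thm:affine}{For $C\log n\leq k\leq n$, with probability $1-o(1)$ the function $f$ is a $(k,n^{-c})$ directional affine extractor. It has depth $O(\log n)$ and size $O(n\log n/\log(k/\log n))$.}

\begin{proof}
Let $X$ be an affine source of dimension at least $k$, and let $a\neq0$. By Lemma \ref{lem:witness}, $X$ is a mixture of uniform distributions on cosets $P$ of a subspace $V'$, where both $(P,a,\Gamma)$ and $(P+a,a,\Gamma)$ are admissible. Lemma \ref{lem:bias} bounds the Fourier coefficient of $(f(X),f(X+a))$ at $(y,y')$ by $4\epsilon$ when $y\neq0$. Applied to $P+a$, it does the same when $y'\neq0$. The distance from uniform is at most half the sum of the absolute values of the nontrivial coefficients \cite[Lemma 2]{ZB}. So it is at most $2^{2m+1}\epsilon=2^{-m}\leq n^{-c}$.

It remains to count gates. The code and the counters take $O(n)$ gates, and the forms take at most $5Nd=O(nt)$. Each power $s^j$ is a product of $O(\log n)$ linear (Frobenius) images of $s$, so it has polylogarithmic size and depth $O((\log\log n)^2)$. One evaluation of $u$ therefore takes $O(R^2\log n)=o(n)$ gates. In (\ref{eq:f}) we form the $N$ scalar products, add those with the same $i_2$, and multiply the $R$ sums by the vectors $\omega_{i_2}$. This takes $O(N+Rm)$ gates. Every stage has depth $O(\log n)$ and can be sampled in polynomial time.
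\end{proof}

\section{Invariant Sources}
\label{sec:invariant}

We now use the short output of Theorem \ref{thm:affine} as a seed on the same source. This idea is due to Gabizon, Raz and Shaltiel \cite{GRS,GR,Sha}. The additional work is to keep the size linear while the seed is lengthened. In the lemmas of this section, $n$ is a power of two.

We need two known tools. The first is hashing in linear size \cite{IKOS,DI}. Take the code $\cC$ for message length $b$, and a bipartite expander of constant degree on two copies of its coordinates, in which any two sets of density $\beta$ on opposite sides are joined by an edge. With one bit $r_{ij}$ for each edge, define $H(r,x)\in\F^b$ by
$$y\cdot H(r,x)=\sum_{(i,j)}r_{ij}\,\cC(y)_i\,\cC(x)_j\quad\text{for all }y.$$
This map is bilinear. It has size $O(b)$, because an XOR circuit can be transposed at linear cost. For $x,y\neq0$ the right side is a nonzero linear function of $r$, so $H(r,x)$ is uniform for each $x\neq0$. By the leftover hash lemma \cite{HILL}, if a source has min-entropy at least $b'+\Delta$, then the first $b'$ bits of its hash are within $2^{-\Delta/2}$ of uniform, on average over $r$.

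The second tool is sampling. Let $D$ be a constant power of two and $b=n/D$. Identify the coordinates with $\F^{\log b}\times\F^{\log D}$. A seed $s$ of $O(\log n)$ bits names an affine map from the first factor to the second, and the sample $T(s)$ is its graph. The string $x_{T(s)}$ is computed from $s$ and $x$ with $O(n)$ gates, by tabulating the map and using $b$ multiplexers. The $b$ choices are pairwise independent. So for any $[0,1]$-valued function of the coordinates, the sample mean is an unbiased estimate with variance at most $1/b$. The sampling lemma of Nisan and Zuckerman \cite{NZ}, in the form of \cite[Lemma 6.2]{Vad}, then gives the following. If $H_{\min}(W)\geq\zeta n$ for a constant $\zeta>0$, then on average over $s$, the string $W_{T(s)}$ is within $O(1/n)$ of a source of min-entropy at least $\zeta b/2$.

The next lemma combines these tools as in \cite{NZ,WZ}.

\begin{Lemma}\label{lem:seeded}
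Fix $\gamma\in(0,1)$ and let $m\leq n$. There is a function $\Lambda(r,x)\in\F^m$ of size $O(n)$, linear in $x\in\F^n$ and with a seed $r$ of at most $\gamma n$ bits, such that $\E_r\,\rho(\Lambda(r,W))=O(1/n)$ whenever $H_{\min}(W)\geq m+\gamma n$.
\end{Lemma}

\begin{proof}
Let $D\geq16/\gamma$ and $b=n/D$. In one round, take $\lfloor\gamma D/8\rfloor$ samples with independent seeds. Hash each sample to $\lfloor\gamma b/16\rfloor$ bits, using the same hash seed for all of them. A round outputs at least $\gamma^2n/300$ bits.

Suppose that $H_{\min}(W)\geq\gamma n/2$. The samples have total length at most $\gamma n/8$. So given the earlier samples and their seeds, $W$ has min-entropy at least $\gamma n/4$, except with probability $2^{-\gamma n/8}$. The next sample is then on average $O(1/n)$-close to min-entropy $\gamma b/8$. Its hash is therefore $O(1/n)$-close to uniform, given the seeds and the earlier samples. These determine the earlier hashes. By a hybrid argument, the output of the round is $O(1/n)$-close to uniform given its seeds.

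Run $\lceil300/\gamma^2\rceil$ rounds with independent seeds, and keep the first $m$ bits. Given at most $m$ earlier output bits and their seeds, $W$ has min-entropy at least $\gamma n/2$, except with probability $2^{-\gamma n/2}$. A second hybrid argument gives the error bound. The seed has $O(n/(\gamma^2D))$ bits for hashing, with an absolute constant, and $O(\log n)$ bits for sampling. This is at most $\gamma n$ if $D$ is a large enough constant.
\end{proof}

\begin{Lemma}\label{lem:step}
Fix $\alpha,\gamma,\mu\in(0,1)$ and a power of two $D\geq\max\{2/\alpha,4/\gamma\}$. Let $b=n/D$, $\alpha'\geq\alpha$ and $m\leq n$. Suppose that $F':\F^b\to\F^{\lfloor\mu b\rfloor}$ is an affine extractor for dimension $(\alpha'-b^{-1/3})b$ with error $\epsilon'$. Then there is $F:\F^n\to\F^m$, of size $\mathrm{size}(F')+O(n)$, such that
$$\rho(F(X))\leq\epsilon'+O(n^{-1/3})$$
whenever $H_{\min}(X)\geq m+\gamma n$ and $X$ is invariant under a subspace $V$ of dimension at least $\alpha'n$. The implied constants depend only on $\alpha,\gamma,\mu,D$.
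\end{Lemma}

\begin{proof}
Take $\Lambda$ from Lemma \ref{lem:seeded} with the constant $\min\{\gamma/2,\mu/(2D)\}$, so that the output of $F'$ is long enough to be its seed. Let $\sigma=O(\log n)$ be the seed length of the sampler. By Theorem \ref{thm:affine}, there is a directional affine extractor $f$ of size $O(n)$ for dimension $\alpha n/2$, with $\sigma$ output bits and error $4^{-\sigma}n^{-2}$. Define
$$F_s(x)=\Lambda\big(F'(x_{T(s)}),x\big),\qquad F(x)=F_{f(x)}(x).$$
The size is as claimed. By invariance we may write $X=W+U$, where $W$ has the distribution of $X$, and $U$ is independent of $W$ and uniform on $V$. For fixed $s$, put $T=T(s)$ and $r=F'(W_T+U_T)$. Then
\begin{equation}\label{eq:split}
F_s(X)=\Lambda(r,W)+\Lambda(r,U).
\end{equation}

We first show that an independent seed would work. Choose at least $\alpha'n$ coordinates on which $U$ is uniform. By Chebyshev's inequality, for all but a $b^{-1/3}$ fraction of the seeds, $T$ contains at least $(\alpha'-b^{-1/3})b$ of them. Fix such a seed and condition on $W_T$. Then $r$ is a function of $U$, and it is $\epsilon'$-close to uniform. Except with probability $2^{-\gamma n/4}$, the source $W$ still has min-entropy at least $m+\gamma n/2$. Given $U$, the last term of (\ref{eq:split}) is a constant. So Lemma \ref{lem:seeded} gives
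\begin{equation}\label{eq:ideal}
\E_s\,\rho(F_s(X))\leq\epsilon'+O(n^{-1/3}).
\end{equation}

Next we show that $f(X)$ is almost independent of $F_s(X)$, for every $s$. Let $\Theta=(W_T,U_T,\Lambda(r,W))$. Once $U_T$ is fixed, the rest of $\Theta$ is a function of $W$ with $b+m$ bits. So $W$ and $U$ remain independent given $\Theta$, and $U$ is an affine source of dimension at least $\alpha n-b\geq\alpha n/2$. Let $W'$ be a conditionally independent copy of $W$. Then
$$\Pr[W=W']\leq2^{b+m}\,2^{-m-\gamma n}\leq2^{-\gamma n/2}.$$
For $y\neq0$ we expand a square, as in \cite{GPT}, and use the direction $a=W+W'$:
\begin{align*}
&\E\Big[\E\big[(-1)^{y\cdot f(X)}\mid\Theta,U\big]^2\Big]\\
&\quad=\E(-1)^{y\cdot f(W+U)+y\cdot f(W'+U)}\\
&\quad\leq2^{-\gamma n/2}+2\cdot4^{-\sigma}n^{-2}\leq4\cdot4^{-\sigma}n^{-2}.
\end{align*}
Fourier inversion and the Cauchy--Schwarz inequality give
$$\E\big|\Pr[f(X)=s\mid\Theta,U]-2^{-\sigma}\big|\leq2^{1-\sigma}/n.$$
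By (\ref{eq:split}), $F_s(X)$ is a function of $(\Theta,U)$. So for any set $\mathcal T$ of outputs, $\Pr[f(X)=s,\,F_s(X)\in\mathcal T]$ is within $2^{1-\sigma}/n$ of $2^{-\sigma}\Pr[F_s(X)\in\mathcal T]$. Summing over $s$ shows that $\rho(F(X))$ exceeds the left side of (\ref{eq:ideal}) by at most $2/n$.
\end{proof}

\restate{thm:invariant}{For fixed $\alpha,\gamma$ and $\gamma n\leq k\leq n$, a circuit of size $O(n)$ extracts $\lfloor k-\gamma n\rfloor$ bits, with error $n^{-\Omega(1)}$, from every source of min-entropy at least $k$ that is invariant under a subspace of dimension at least $\alpha n$.}

\begin{proof}
Let $m=\lfloor k-\gamma n\rfloor$. Pad the source with zeros and halve $\alpha$ and $\gamma$. We may then assume that $n$ is a power of two and that $H_{\min}(X)\geq m+\gamma n$. Decreasing $\gamma$, we may also assume that $\gamma\leq\alpha/4$.

By Bourgain's theorem \cite{Bou,Li11}, there are constants $\mu\in(0,\alpha/4]$ and $K\geq2$ with the following property. For all large $b$ there is an $(\alpha b/2,2^{-\Omega(b)})$ affine extractor on $b$ bits, with $\lfloor\mu b\rfloor$ outputs and size at most $b^K$.

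Fix a power of two $D\geq4/\gamma$. Put $n_j=n/D^j$, and let $J$ be the first index with $n_J\leq n^{1/K}$. Put $\alpha_0=\alpha$ and $\alpha_{j+1}=\alpha_j-n_{j+1}^{-1/3}$. Then $\alpha_j\geq\alpha/2$ for $j\leq J$.

Start with Bourgain's extractor on $n_J$ bits, which has size at most $n$. For $j=J-1,\ldots,1$, apply Lemma \ref{lem:step} on $n_j$ bits, with constants $\alpha/2,\gamma,\mu,D$, with $\alpha'=\alpha_j$, and with output length $\lfloor\mu n_j\rfloor$. An affine source of dimension at least $\alpha_jn_j$ meets its hypotheses, because $\alpha_j\geq\mu+\gamma$. So each step produces the affine extractor that the next step needs. A last application, with $j=0$ and output length $m$, gives $F$. Its size is $n+\sum_jO(n_j)=O(n)$, and its error is $O(n_J^{-1/3})=n^{-\Omega(1)}$.
\end{proof}

\section{Linear-Subspace Sources}
\label{sec:subspace}

A biased bit is a mixture of a fair bit and another biased bit. Decompositions of this kind are used in \cite{KRVZ}. Applying one to every bit would lose a constant fraction of the entropy. We apply it to only a few bits, which is enough to create an invariant subspace.

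\restate{thm:subspace}{For fixed $\gamma,e$ and $\gamma n\leq k\leq n$, a circuit of size $O(n)$ extracts $\lfloor k-\gamma n\rfloor$ bits from every $X=ZA$, with error $n^{-\Omega(1)}$ in case (a) and $\eta+n^{-\Omega(1)}$ in case (b).}

\begin{proof}
Choose $p_0\in(0,\frac{1-e}2]$ with binary entropy at most $\gamma/2$, and put $\alpha=p_0\gamma/5$. Let $F$ be the circuit of Theorem \ref{thm:invariant} for the constants $\alpha$ and $\gamma/4$ and the min-entropy $k_1=k-3\gamma n/4$. It has $\lfloor k-\gamma n\rfloor$ outputs.

We first choose a set $J$ of $\lfloor\gamma n/4\rfloor$ positions of $Z$. In case (a), at least $\gamma n/2$ bits have entropy greater than $\gamma/2$, and we choose $J$ among them. In case (b), if $n'\leq3\gamma n/4$, then $\eta\geq1-2^{-\gamma n/4}$ and there is nothing to prove. Otherwise let $J$ consist of even positions less than $n'$.

Given the bits outside $J$ in case (a), or the states outside $J$ in case (b), the bits in $J$ are independent, with probabilities in $[p_0,1-p_0]$. So they can be generated as follows. Put each position of $J$ into a set $\Theta$ with probability $2p_0$, independently of everything else. The bits in $\Theta$ are fresh fair bits, and the other bits of $J$ are drawn with suitably adjusted probabilities. Given $\Theta$, the source $X$ is invariant under the span of the rows of $A$ indexed by $\Theta$. Its dimension is $|\Theta|$, which is at least $\alpha n$ except with probability $2^{-\Omega(n)}$.

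Write $p(\cdot)$ for probability mass functions, and let
$$\eta'=\Pr\big[p(X)>2^{-k+\gamma n/4}\big].$$
The map $Z\mapsto ZA$ is injective, so $\eta'\leq\eta$ in case (b). In case (a), $-\log p(X)$ is a sum of at most $n$ independent terms of bounded variance, with total mean at least $k$. Hence $\eta'=O(1/n)$.

Call a pair $(\Theta,X)$ \emph{light} if $p(X\mid\Theta)\leq2^{-k_1}/n$. Since $\Theta$ has at most $2^{\gamma n/4}$ values, $p(\Theta)\geq2^{-\gamma n/4}/n$ except with probability $1/n$. So except with probability $\eta'+1/n$,
$$p(X\mid\Theta)\leq\frac{p(X)}{p(\Theta)}\leq n2^{-k+\gamma n/2}\leq2^{-k_1}/n.$$

Discard the pairs that are not light, the values of $\Theta$ with $|\Theta|<\alpha n$, and the values of $\Theta$ for which lightness has conditional probability less than $1/n$. This discards probability at most $\eta'+O(1/n)$. For each remaining $\Theta$, the light points form a set that is invariant under the same span. Conditioned on this set, $X$ is invariant and has min-entropy at least $k_1$. Theorem \ref{thm:invariant} applies to each of these conditional sources, so $\rho(F(X))\leq\eta'+n^{-\Omega(1)}$.
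\end{proof}

\begin{table*}
\centering
\caption{One circuit for a whole class of sources. The numbers $\alpha,\gamma,c,e$ are constants, and $C$ depends on $c$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Sources on $n$ bits & Size & Output length & Error\\
\hline
Affine, dimension at least $n^\alpha$ & $O(n)$ & $\lceil c\log n\rceil$ & $n^{-c}$\\
Affine, dimension at least $C\log n$ & $O(n\log n)$ & $\lceil c\log n\rceil$ & $n^{-c}$\\
Min-entropy at least $k$, invariant under a subspace of dimension $\alpha n$ & $O(n)$ & $\lfloor k-\gamma n\rfloor$ & $n^{-\Omega(1)}$\\
$ZA$ with $Z$ independent, Shannon entropy at least $k$ & $O(n)$ & $\lfloor k-\gamma n\rfloor$ & $n^{-\Omega(1)}$\\
$ZA$ with $Z$ hidden Markov with bias $e$, min-entropy at least $k$ & $O(n)$ & $\lfloor k-\gamma n\rfloor$ & $n^{-\Omega(1)}$\\
\hline
\end{tabular}
\end{table*}

\section{Conclusion}
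\label{sec:conclusion}

A good code, a sparse random matrix and a few counters give a seedless extractor of linear size for all affine sources of dimension at least $n^\alpha$. For sources of linear entropy, linear size also suffices to extract almost all of the entropy. Table \ref{tab} collects the results. We have not shown that linear size is possible for dimension $n^{o(1)}$, that the error can be made negligible, or that the random wiring can be made explicit. These three questions remain open.

\end{document}
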